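# A Right-Triangle Proof for k-clustering Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—McClain and Kumar answer a $k$-means query in Euclidean space by computing optimal unconstrained centers and moving each one to its nearest permitted location. They prove that this costs at most 5 times the constrained optimum. We derive their theorem from a single right triangle whose legs are at most 1 and 2. The same argument gives their bound for approximate subroutines when each center is the mean of its cluster. Their proof also uses that hypothesis, and we show that it cannot be dropped. Examples in the plane show that both bounds are tight as $k\to\infty$.

**Keywords**—$k$-clustering, $k$-means, aggregate nearest neighbors, approximation algorithms.

## I. Introduction

A $k$-clustering query asks for $k$ sites, drawn from a fixed set $P$, that best serve a query set $Q$. For instance, $Q$ may be a day's delivery addresses and $P$ the places where a van can park. In the $k$-means version, a set of sites $C$ costs
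$$g_Q(C)=\sum_{q\in Q}\min_{x\in C}\|q-x\|^2 .$$

McClain and Kumar [1] study this problem on road networks that have been embedded in $\mathbb R^n$. Their guarantees, like ours, concern Euclidean distance. Their main theorem says that clustering $Q$ without regard to $P$, and then moving the centers into $P$, is a 5-approximation.

Their proof intersects the computed clusters with the optimal ones. It attaches a mean and three weights to each of the $k^2$ intersections, bounds two distances for each, and maximizes over the weights. The proof below needs none of these steps. Once each solution is written as one long vector, the Pythagorean theorem and one triangle inequality give $5=1^2+2^2$.

Section II contains the proof and its approximate version. Section III treats $k$-medians, and Section IV gives worst-case instances. Neither of those two sections is needed for the main theorem. We first fix notation (§I-A) and review earlier work (§I-B).

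### §I-A. ALGORITHM AND NOTATION

Let $Q,P\subset\mathbb R^n$ be finite and nonempty, and let $1\le k\le|P|$.

> **Algorithm 1** (from [1])
> 1. Find $C'=\{b_1,\dots,b_k\}\subset\mathbb R^n$ minimizing $g_Q$.
> 2. For each $i$, let $a_i$ be a point of $P$ nearest to $b_i$.
> 3. Return $C=\{a_1,\dots,a_k\}$.

Ties are broken arbitrarily. Centers may coincide, since padding a set to size $k$ never raises its cost. Let $\hat C$ be a $k$-element subset of $P$ of least cost. Partition $Q$ into clusters $Q_1,\dots,Q_k$, possibly empty, by assigning each point to a nearest $b_i$.

We use four vectors in $\mathbb R^{n|Q|}$, each with one block of $n$ coordinates per query point. For $q\in Q_i$, the blocks are as follows.

| Vector | Block at $q$ |
|---|---|
| $\mathbf q$ | $q$ |
| $\mathbf b$ | $b_i$ |
| $\mathbf a$ | $a_i$ |
| $\mathbf c$ | a point of $\hat C$ nearest to $q$ |

The three costs considered in [1] are now squared distances:
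$$\mathrm{ALG}=\|\mathbf q-\mathbf a\|^2,\qquad \mathrm{ALG}^*=\|\mathbf q-\mathbf b\|^2,\qquad \mathrm{OPT}=\|\mathbf q-\mathbf c\|^2 .$$
By construction, $g_Q(C)\le\mathrm{ALG}$, $g_Q(C')=\mathrm{ALG}^*$ and $g_Q(\hat C)=\mathrm{OPT}$.

### §I-B. PREVIOUS AND RELATED WORK

The 1-center and 1-median forms of the algorithm were analyzed in [2; 3]. Corollary 1, the bounds in Theorems 1 and 2, and the $k$-medians bound are from [1], which credits the first of these to Mount. We keep the first step of that paper, which splits $\mathrm{ALG}$ into $\mathrm{ALG}^*$ and a displacement term, and we replace its analysis of the displacement. We know of no other published proof of Theorem 1.

Our tools are standard. Lemma 1 is the folklore centroid identity, used for example by Kanungo et al. [4]. Reading a $k$-means cost as one squared norm and applying the Pythagorean theorem is familiar from dimensionality reduction; see Boutsidis et al. [5], who attribute the idea to Drineas et al. [6].

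The closest arguments we know outside [1] concern fair clustering. Bera et al. [7, Claim 6] make a nearest-neighbor comparison at each client and then apply the triangle inequality to whole cost vectors. We use the same device, which by itself would give the factor 9 here. Song et al. [8] use the centroid identity in obtaining $5+O(\epsilon)$ for fair $k$-means in fixed dimension, with a different algorithm.

## II. k-means

We first find the right angle, which settles the case $k=1$. We then bound the two legs.

### §II-A. RATIO FOR $k=1$

Call a clustering *centered* if
$$\sum_{q\in Q_i}(q-b_i)=0\quad\text{for every } i. \tag{II.1}$$
The clustering in Algorithm 1 is centered. Indeed, $b_i$ minimizes $x\mapsto\sum_{q\in Q_i}\|q-x\|^2$, since otherwise moving it would lower $g_Q(C')$. Equation (II.1) says that the gradient vanishes there.

**Lemma 1.** *For any $k$, a centered clustering satisfies $\mathrm{ALG}=\mathrm{ALG}^*+\|\mathbf b-\mathbf a\|^2$.*

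*Proof:* The triangle $\mathbf q\mathbf b\mathbf a$ has a right angle at $\mathbf b$, because
$$\langle\mathbf q-\mathbf b,\ \mathbf b-\mathbf a\rangle=\sum_i\Big\langle\sum_{q\in Q_i}(q-b_i),\ b_i-a_i\Big\rangle=0 .\qquad\blacksquare$$

**Corollary 1.** *When $k=1$, Algorithm 1 returns an optimal solution.*

*Proof:* Lemma 1 holds for any choice of $a_1\in P$, and a nearest neighbor of $b_1$ minimizes its right side. ■

### §II-B. RATIO FOR $k>1$

The following argument covers every $k$.

**Theorem 1.** *Algorithm 1 satisfies $g_Q(C)\le\mathrm{ALG}\le5\,\mathrm{OPT}$.*

*Proof:* Every block of $\mathbf c$ lies in $P$, and no point of $P$ is closer to $b_i$ than $a_i$ is. Comparing block by block, and then using the triangle inequality, we get
$$\|\mathbf b-\mathbf a\|\le\|\mathbf b-\mathbf c\|\le\|\mathbf b-\mathbf q\|+\|\mathbf q-\mathbf c\|=\sqrt{\mathrm{ALG}^*}+\sqrt{\mathrm{OPT}} . \tag{II.2}$$
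Since $\hat C$ is a candidate in step 1, $\mathrm{ALG}^*\le\mathrm{OPT}$. Lemma 1 now gives
$$\mathrm{ALG}\le\mathrm{OPT}+\big(2\sqrt{\mathrm{OPT}}\big)^2=5\,\mathrm{OPT}.\qquad\blacksquare$$

### §II-C. APPROXIMATE VERSION

Let $\epsilon,\delta\ge0$. Suppose that step 1 returns a partition $Q_1,\dots,Q_k$ and centers $b_i$ whose cost $\mathrm{ALG}^*=\|\mathbf q-\mathbf b\|^2$ is at most $1+\epsilon$ times the unconstrained optimum. The partition may be the nearest-center one, but need not be. Suppose that step 2 returns $a_i\in P$ with $\|b_i-a_i\|\le(1+\delta)\min_{p\in P}\|b_i-p\|$.

**Theorem 2.** *With these subroutines, if the clustering is centered, then*
$$g_Q(C)\le\mathrm{ALG}\le\Big[(1+\epsilon)+(1+\delta)^2\big(1+\sqrt{1+\epsilon}\big)^2\Big]\mathrm{OPT}.$$

*Proof:* The first inequality in (II.2) gains a factor $1+\delta$, and now $\mathrm{ALG}^*\le(1+\epsilon)\mathrm{OPT}$. Substitute both into Lemma 1. ■

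Since $(1+\sqrt{1+\epsilon})^2=\epsilon+2+2\sqrt{1+\epsilon}$, this is exactly the bound of [1, Theorem 2]. The statement there does not mention centering. Its proof uses centering in equation (II.2) of that paper, where $b_i$ is taken to be the mean of its cluster, and §IV-B shows that the bound is false without it.

The hypothesis is easy to enforce. Keep the partition, and replace the center of each nonempty cluster by its mean before step 2. This does not increase $\mathrm{ALG}^*$, and the experiments in [1] include such a step.

If that step is omitted, the bound holds with one more term. Let $\mathbf m$ be the vector of cluster means, and let $U\le\mathrm{OPT}$ be the unconstrained optimum. As in Lemma 1, $\mathbf q-\mathbf m$ is orthogonal to every vector that is constant on each cluster. Hence
$$\|\mathbf m-\mathbf b\|^2=\mathrm{ALG}^*-\|\mathbf q-\mathbf m\|^2\le(1+\epsilon)U-U\le\epsilon\,\mathrm{OPT},$$
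and the identity in Lemma 1 acquires the cross term $2\langle\mathbf m-\mathbf b,\mathbf b-\mathbf a\rangle$. By Cauchy–Schwarz, the factor in Theorem 2 grows by at most $2\sqrt\epsilon\,(1+\delta)(1+\sqrt{1+\epsilon})$.

## III. Generalizing to other functions $g_Q$

Only the right angle is special to $k$-means. For $q\in Q_i$, let $c_q$ be the block of $\mathbf c$ at $q$. With $(1+\delta)$-approximate nearest neighbors,
$$\|q-a_i\|\le\|q-b_i\|+(1+\delta)\big(\|b_i-q\|+\|q-c_q\|\big).$$
For $k$-medians, all costs are sums of unsquared distances. If step 1 is $(1+\epsilon)$-approximate for that objective, summing over $q$ gives the factor $(1+\epsilon)+(1+\delta)(2+\epsilon)$ of [1, §III-C]. No centering is needed.

## IV. Worst-Case Instances

McClain and Kumar expected that their bounds could be improved. We show that the $k$-means bounds cannot be improved uniformly in $k$, even for the true cost $g_Q(C)$. The following lemma certifies the quality of the clusterings in our examples.

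**Lemma 2.** *If $Q$ consists of $2k$ points at pairwise distance at least 2, then $g_Q(S)\ge2k$ for every set $S$ of at most $k$ centers.*

*Proof:* A cluster of $m\ge1$ points costs at least as much as it does about its mean. That cost is $\frac1m\sum_{\{q,q'\}}\|q-q'\|^2\ge\frac4m\binom m2=2(m-1)$, where the sum runs over unordered pairs in the cluster. Summing over at most $k$ nonempty clusters gives at least $2(2k-k)$. ■

### §IV-A. CENTERED CLUSTERS

Put $s=\sqrt{1+\epsilon}$, $r=1+s$ and $h=(1+\delta)r$. For $i=1,\dots,k$, define
$$b_i=(2ri,0),\qquad Q_i=\{b_i\pm(s,0)\},\qquad a_i=b_i+(0,h),\qquad p_i=b_i+(r,0).$$
Let $Q=\bigcup_iQ_i$, and let $P$ consist of all the $a_i$ and $p_i$.

The gaps between consecutive query points alternate between $2s$ and $2$. The clustering is centered and costs $2k(1+\epsilon)$, so it is $(1+\epsilon)$-approximate by Lemma 2. The distance from $b_i$ to $P$ is $r$, so step 2 may return $a_i$. Each point of $Q_i$ has $a_i$ as its nearest member of $C$, which gives $g_Q(C)=2k(s^2+h^2)$.

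The set $\{p_1,\dots,p_k\}$ serves the leftmost query point at distance $2s+1$ and all the others at distance 1. Therefore
$$\frac{g_Q(C)}{\mathrm{OPT}}\ge\frac{2k(s^2+h^2)}{2k-1+(2s+1)^2}\longrightarrow s^2+h^2\qquad(k\to\infty).$$
The limit is the factor in Theorem 2. For $\epsilon=\delta=0$, the lower bound reads $5k/(k+4)$. We have proved the following.

**Theorem 3.** *For all $\epsilon,\delta\ge0$, the factors in Theorems 1 and 2 are the smallest that hold for every $k$, even in the plane.*

### §IV-B. UNCENTERED CLUSTERS

Let $\epsilon>0$ and $\delta=0$. Form $Q$ and $P$ as before, this time from
$$Q_i=\{(4i\pm1,0)\},\quad p_i=(4i+2,0),\quad b_i=(4i,\sqrt\epsilon),\quad a_i=\big(4i,\sqrt\epsilon+\sqrt{4+\epsilon}\big).$$
The centers $b_i$ cost $2k(1+\epsilon)$, so they are $(1+\epsilon)$-approximate by Lemma 2. The point $a_i$ is a nearest neighbor of $b_i$ in $P$, at distance $\sqrt{4+\epsilon}$. The points $p_i$ show that $\mathrm{OPT}\le2k+8$, while
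$$g_Q(C)=2k\Big(5+2\epsilon+2\sqrt{\epsilon(4+\epsilon)}\Big)\ge2k\big(5+2\epsilon+4\sqrt\epsilon\big).$$
The factor in Theorem 2 is $3+2\epsilon+2\sqrt{1+\epsilon}\le5+2\epsilon+2\sqrt\epsilon$, and the ratio exceeds it for large $k$. Thus the centering hypothesis cannot be removed for any $\epsilon>0$.

## V. Conclusions and Future Work

The factor 5 is the squared hypotenuse of a right triangle. In units of $\sqrt{\mathrm{OPT}}$, one leg is at most 1 because step 1 is unconstrained. The other is at most 2 by the nearest-neighbor rule and the triangle inequality. The instances of §IV-A make both estimates asymptotically exact at once.

Those instances need many clusters, whereas the algorithm is exact for $k=1$. We have not determined the worst ratio for a fixed $k\ge2$.
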